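# Fractional core stability against coalitions of every size in Hedonic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A partition of the $n$ agents of a Hedonic Game is $\varepsilon$-fractional core-stable if a random coalition blocks it with probability less than $\varepsilon$. This notion was introduced with guarantees for two classes of preferences, under distributions that essentially see only coalitions of about $n/2$ agents. We remove both restrictions. Every Hedonic Game has an individually rational partition that, simultaneously for all $s$, is blocked by an $O\big((s/n)^2+n^{-1/128}\big)$ fraction of the coalitions of size $s$. The quadratic term is optimal. In particular, one partition can always be made almost stable against each size up to $\ell$ if and only if $\ell=o(n)$. If the sampling distribution is fixed in advance, no restriction on sizes is needed. For every distribution invariant under renaming the agents, every Hedonic Game has an individually rational $n^{-\Omega(1)}$-fractional core-stable partition. For any fixed accuracy, such a partition can be computed in polynomial time.

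## 1 Introduction

In a Hedonic Game (HG), agents rank the groups they might belong to, and an outcome is a partition into groups. A coalition *blocks* the outcome if all its members prefer it to their current groups. The *core*, the set of unblocked outcomes, can be empty already with three agents. Existence theorems for the core therefore restrict the preferences or the coalitions that may form.

Fioravanti, Flammini, Kodric and Varricchio [12] proposed to count the blocking coalitions instead. Their *$\varepsilon$-fractional core* ($\varepsilon$-FC) consists of the partitions that a random coalition blocks with probability less than $\varepsilon$. They obtained $\varepsilon=2^{-\Omega(n^{1/3})}$ for simple fractional HGs under the uniform distribution, and for anonymous HGs under distributions within a constant factor of uniform. They also showed that $\varepsilon$ cannot tend to zero under arbitrary distributions, and they asked when their notion is compatible with individual rationality.

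There is a further difficulty. Almost all subsets of the agents have size close to $n/2$. A guarantee for the uniform distribution thus says nothing about single agents, pairs or other small groups, whose deviations are the easiest to organize. It is natural to ask for a partition that few pairs block, few triples block, and so on for every size. We determine how far this is possible with no assumption on preferences.

**Our Contribution.** Let $\beta_s(\pi)$ be the fraction of the coalitions of size $s$ that block $\pi$. Our main result, Theorem 6.1, is that every HG has an individually rational partition $\pi$ with
$$\beta_s(\pi)\le K\Big(\big(s/n\big)^2+n^{-1/128}\Big)\qquad\text{for all } s=1,\dots,n,$$
where $K$ is an absolute constant. Proposition 4.1 gives a matching quadratic lower bound. Hence the worst-case value of $\min_\pi\max_{s\le \ell}\beta_s(\pi)$ tends to zero exactly when $\ell=o(n)$, and it is $\Theta((\ell/n)^2)$ for $\ell\ge n^{255/256}$.

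Our second result concerns *symmetric* distributions, in which the probability of a coalition depends only on its size. Examples are the uniform distribution, the uniform distribution on one size, and the Shapley-type distribution that first picks a uniformly random size. Theorem 5.1 shows that every HG has an individually rational $O(n^{-1/128})$-FC partition for every symmetric distribution. For each fixed $\varepsilon$ it also gives a polynomial-time algorithm. So the constant lower bounds of [12] require a distribution that singles out particular agents, and individual rationality is compatible with vanishing $\varepsilon$ in every class of HGs.

## 2 Related Work

**Relaxed cores and PAC stabilizability.** The closest work is [12], from which we also take the idea of protecting a partition by a set of well-off "green" agents. Sampled blocking coalitions were studied earlier in PAC stabilizability [13, 25]. Other relaxations bound the size of a deviation or the gain of its members [7, 10], or draw the preferences at random [5]. For pairs, minimizing the number of blocking coalitions is the almost-stable roommates problem [1].

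**Large markets.** Scarf's lemma [24] gives fractional stable outcomes for arbitrary preferences [2, 4]. Integral or approximate outcomes are known with finitely many player types [18], with a continuum of agents [3], or after perturbing capacities [22]. Here all agents may differ, coalitions may have any size, and the outcome must be an exact partition.

**Condorcet winning sets.** We protect a partition against many sizes by forming a few coalitions, much as a few candidates can jointly defeat all others. The logarithmic domination argument in Lemma 6.8 is the one used in [9]. Setting each voter's threshold at a quantile of an equilibrium lottery is an idea from [6, 17, 21]. In our setting the selected coalitions must also be disjoint, and each benefits only its own members. We also use the container idea of Kleitman and Winston [19], and a bounded set of exceptional agents as in the junta method [8].

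## 3 Preliminaries

### 3.1 Hedonic Games

Let $N=[n]$. A *coalition* is a nonempty subset of $N$, and a *$t$-set* is a subset of size $t$. Agent $i$ has a valuation $v_i$ on the coalitions containing her, and $v_i(\pi)$ is her value for her coalition in the partition $\pi$. A coalition $C$ *blocks* $\pi$ if $v_i(C)>v_i(\pi)$ for all $i\in C$. The partition is *individually rational* (IR) if no singleton blocks it. It is *$\varepsilon$-FC* for a distribution $\mathcal D$ on coalitions if $\Pr_{C\sim\mathcal D}[C\text{ blocks }\pi]<\varepsilon$.

The *density* $d_t(\mathcal G)$ of a family $\mathcal G$ is the fraction of the $t$-sets that belong to it. Random sets and orders are uniform unless stated otherwise.

### 3.2 Individual rationality and ties

Call $C$ *acceptable* if $v_i(C)\ge v_i(\{i\})$ for all $i\in C$. Modify the game so that each member $i$ of an unacceptable coalition values it at $v_i(\{i\})$. Then break all ties by a fixed order on coalitions.

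Given a partition $\pi'$ of the modified game, dissolve its unacceptable coalitions into singletons. The result $\pi$ is IR in the original game, and $v_i(\pi)$ equals the modified value of $\pi'$ before tie-breaking. A coalition that blocks $\pi$ is acceptable, so it also blocks $\pi'$ in the modified game.

In proving upper bounds we may therefore ignore IR, and assume that each $v_i$ is a bijection onto $[M]$, where $M=2^{n-1}$. The algorithm will use only comparisons between coalitions.

### 3.3 Tools

**Scarf's lemma** ([24]; see [4, 22] for this form). Let $A$ be a nonnegative matrix with no zero column, and let $b$ be a positive vector. Suppose each row strictly ranks the columns in which it is positive. Then some $x\ge0$ with $Ax\le b$ *dominates* every column $C$ at some row $i$. This means that $A_{iC}>0$, that $(Ax)_i=b_i$, and that row $i$ ranks every $C'$ with $A_{iC'}x_{C'}>0$ at least as high as $C$.

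**Sampling without replacement** [16]. For a random $t$-set $S$ and reals $b_i$,
$$\mathbb E\exp\Big(\sum_{i\in S}b_i\Big)\le\Big(\frac1n\sum_{i\in N}e^{b_i}\Big)^t.\tag{1}$$
Hence the Chernoff and Hoeffding bounds apply to sums over $S$.

**Random disjoint sets.** Let $B_1,\dots,B_m$ be random pairwise disjoint $s$-sets. Frankl and Kupavskii [14] proved that the fraction of them lying in a given family differs from its density by at least $a$ with probability at most $2e^{-a^2m/8}$. If $g$ takes values in $\{0,1/s,\dots,1\}$, applying this to each family $\{g\ge j/s\}$ gives
$$\Pr\Big[\Big|\frac1m\sum_{j}g(B_j)-\mathbb E g\Big|\ge a\Big]\le 2s\,e^{-a^2m/8}.\tag{2}$$

## 4 Impossibility results

The first construction combines two classical objects: a cyclic profile in which each alternative loses almost unanimously to the next (see [15]), and the intersecting family of sets containing two of three fixed points.

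**Proposition 4.1.** *For $60\le\ell\le n/2$ there is an HG in which every partition $\pi$ satisfies $\max_{s\le\ell}\beta_s(\pi)\ge \frac14e^{-8}(\ell/n)^2$.*

*Proof.* Let $L=3\lfloor \ell/6\rfloor$. Choose three special agents $a_0,a_1,a_2$, indexed modulo 3. Split the others as evenly as possible into groups $A_0,\dots,A_{L-1}$. For $0\le j<L$, a coalition has *type $j$* if its size is $\ell-j$ and its special members are exactly $a_j$ and $a_{j+1}$. Types are read modulo $L$.

Everybody prefers coalitions that have a type to those that do not. Agent $a_i$ prefers the types congruent to $i$ modulo 3 to those congruent to $i-1$. The members of $A_j$ rank the types as $j\succ j-1\succ\dots\succ j+1$.

Any two typed coalitions intersect, so a partition contains at most one. Let $j$ be its type, or any type if there is none. Every coalition of type $j+1$ that avoids $A_j$ blocks.

These coalitions have a common size $s$, with $\ell/2+1\le s\le\ell$. A random $s$-set contains $a_{j+1}$ and $a_{j+2}$ with probability at least $\frac14(\ell/n)^2$. It must also avoid $|A_j|+1\le 4n/\ell$ further agents. Conditionally, this has probability at least $\big(1-\frac{\ell}{0.9n}\big)^{4n/\ell}\ge e^{-8}$. ∎

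For a single symmetric distribution, the worst-case rate cannot be better than polynomial.

**Proposition 4.2.** *For $n\ge3$ there is an HG in which $\beta_{n-1}(\pi)\ge1/n$ for every $\pi$.*

*Proof.* Let $C_j=N\setminus\{j\}$, with indices modulo $n$. Agent $i$ ranks $C_{i-1}\succ C_{i-2}\succ\dots\succ C_{i+1}$ above everything else. A partition containing $C_j$ is blocked by $C_{j+1}$. A partition containing no $C_j$ is blocked by all of them. ∎

## 5 Symmetric distributions

**Theorem 5.1.** *There is an absolute constant $K$ with the following property. Let $\varepsilon\in(0,1)$ and $n\ge(K/\varepsilon)^{128}$. For every symmetric distribution $\mathcal D$, every HG has an IR partition that is $\varepsilon$-FC for $\mathcal D$. For fixed $\varepsilon$, one can be computed with confidence $1-\xi$ in time polynomial in $n$ and $\log(1/\xi)$, using preference comparisons and samples from $\mathcal D$.*

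The same partition is $\lambda\varepsilon$-FC for every distribution that is pointwise at most $\lambda\mathcal D$. This covers the $\lambda$-bounded distributions of [12].

The proof has two parts. Against small coalitions, we promise each agent a utility level, and show that the promises can almost all be kept inside any sufficiently large random set of agents. This leaves us free to use some agents in larger coalitions, which create the green agents needed against the other sizes.

In this section and the next, $1/\delta$ is a sufficiently large integer, and
$$k=\delta^{-6},\qquad r=\delta^{-64},\qquad n\ge r^2 .$$

### 5.1 Levels and green agents

Given *levels* $\theta\in\{0,\dots,M\}^N$, the *vetoers* of $C$ are its members with $v_i(C)\le\theta_i$. The *first vetoer* is the one of least index. A partition *serves* $i$ if it gives her value at least $\theta_i$. A coalition with a served vetoer does not block.

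**Lemma 5.2.** *There are levels $\theta$ and, for each $r$-set $B$, a partition $\sigma(B)$ of $B$ into coalitions of size at most $k$, such that:*

- **(L1)** *for every $s\le k$, the $s$-sets without a vetoer have density at most $5\delta$;*
- **(L2)** *for every agent $i$, if $B$ is a random $r$-set containing $i$, then $\sigma(B)$ serves $i$ with probability at least $1-\delta^8$.*

*For fixed $\delta$, they can be computed in expected polynomial time.*

The proof is in Appendix A. We fix these levels from now on.

Let $\mathcal D$ be symmetric, and let $\mathcal F$ be a family of coalitions of size greater than $k$. By symmetry, $\mathcal D_i(C)=n\mathcal D(C)/|C|$ is a probability distribution on the coalitions containing $i$. Let $\tau_i$ be the largest value in $[M]$ with
$$\mathcal D_i\big(C\in\mathcal F,\ v_i(C)\ge\tau_i\big)\ge\delta\,\mathcal D_i(\mathcal F).\tag{3}$$
Agent $i$ is *green* in $\pi$ if $v_i(\pi)\ge\tau_i$.

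**Lemma 5.3.** *If $\pi$ has at least $\delta^5n/4$ green agents, then $\mathcal D(C\in\mathcal F,\ C\text{ blocks }\pi)\le3\delta$.*

*Proof.* Let $W$ be the set of green agents, and let $w=|W|/n$. For $C\in\mathcal F$ put
$$Y(C)=\frac{|\{i\in C\cap W:v_i(C)>\tau_i\}|}{|C|},$$
and put $Y(C)=0$ otherwise. By the maximality of $\tau_i$,
$$\mathbb E_{\mathcal D}Y=\frac1n\sum_{i\in W}\mathcal D_i\big(C\in\mathcal F,\ v_i(C)>\tau_i\big)\le\delta w.$$
A blocking $C\in\mathcal F$ has $Y(C)=|C\cap W|/|C|$. So either $Y(C)\ge w/2$ or $|C\cap W|<w|C|/2$. The first event has probability at most $2\delta$ by Markov's inequality. For sizes above $k$, the second has probability at most $e^{-wk/8}\le e^{-1/(32\delta)}\le\delta$. ∎

### 5.2 Computing the partition

> **Algorithm 1.**
> 1. Let $s$ be the size of a sample from $\mathcal D$. With probability $1/2$ set $m=0$, and otherwise set $m=\max\{1,\lfloor\delta^3n/s\rfloor\}$.
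> 2. Order the agents at random. The first $m$ consecutive groups of $s$ agents become coalitions.
> 3. Cut the remaining agents into consecutive $r$-sets $B$, and partition each by $\sigma(B)$. The fewer than $r$ agents left over become singletons.

*Proof of Theorem 5.1.* We show that, with probability at least $\delta^2/8$, the output has blocking probability at most $16\delta$.

Let $\mathcal F$ be the family of coalitions of size greater than $k$ without a vetoer. Let $\Lambda$ be the $\mathcal D$-mass of the coalitions whose first vetoer is not served. By (L1), the blocking coalitions outside $\mathcal F$ have mass at most $5\delta+\Lambda$. By (L2), each agent is left unserved in step 3 with probability at most $\delta^8+r/n$, whatever the values of $m$ and $s$.

Suppose first that $\mathcal D(\mathcal F)\le\delta$, and condition on $m=0$. Then $\Lambda\le\delta$ with probability at least $1/2$. In that case the blocking probability is at most $7\delta$.

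Suppose now that $\mathcal D(\mathcal F)>\delta$, and condition on $m\ge1$. Let $G$ count the agents $i$ whom step 2 places in a coalition $S\in\mathcal F$ with $v_i(S)\ge\tau_i$. By (3),
$$\mathbb E\frac{G}{ms}=\frac1n\sum_i\mathcal D_i\big(C\in\mathcal F,\ v_i(C)\ge\tau_i\big)\ge\delta\,\mathcal D(\mathcal F)>\delta^2 .$$
So the event $\mathcal E=\{G\ge\delta^2ms/2\}$ has probability at least $\delta^2/2$. Since $ms\ge\delta^3n/2$, Lemma 5.3 applies on $\mathcal E$.

If $s>\delta^3n$, step 2 forms a single coalition. On $\mathcal E$ it belongs to $\mathcal F$, so it serves all its members. If $s\le\delta^3n$, a given agent is used in step 2 with probability at most $\delta^3$. Therefore
$$\mathbb E[\Lambda\mathbf 1_{\mathcal E}]\le\delta^3+\delta^8+r/n\le2\delta^3 .$$
By Markov's inequality, $\mathcal E$ and $\Lambda\le8\delta$ hold together with probability at least $\delta^2/4$. The blocking probability is then at most $5\delta+8\delta+3\delta=16\delta$.

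Run the algorithm $O(\delta^{-2}\log(2/\xi))$ times. Estimate the blocking probability of each output within $\delta$ by sampling, and keep the best. With confidence $1-\xi$, its blocking probability is at most $18\delta$. It remains to take $\delta=\Theta(\varepsilon)$ with $18\delta<\varepsilon$ and apply Section 3.2. ∎

## 6 All sizes at once

**Theorem 6.1.** *There is an absolute constant $K$ such that every HG has an IR partition $\pi$ with*
$$\beta_s(\pi)\le K\big((s/n)^2+n^{-1/128}\big)\qquad\text{for every } s\in[n].$$

Set $\delta=1/\lfloor n^{1/128}\rfloor$ and $\kappa=1/200$. Choose a sufficiently small constant $c>0$ with $1/c$ an integer, and then a constant $\alpha>0$ that is sufficiently small in terms of $c$. By increasing $K$, we may assume that $n$ is large and disregard sizes above $\alpha n$. A quantity is *negligible* if it is at most $\exp(-n^{\Omega(1)})$.

A size $t$ is *small* if $t\le k$, *medium* if $k<t\le n^{2/3}$, and *large* if $n^{2/3}<t\le\alpha n$. Small sizes are handled by the levels, and medium sizes by green agents. The main work concerns large sizes. There are linearly many of them, and we may have room for only a bounded number of large coalitions. We show that two coalitions suffice, together with one more for each of a bounded number of exceptional agents.

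### 6.1 A lottery over large coalitions

A coalition of large size $t$ is *safe* if it has at most $\delta^7t$ vetoers. Forming it leaves few of its members unserved. For large $t$ put
$$\varepsilon_t=c^{-4}(t/n)^2+\delta\le 1/3.$$

A nonnegative measure $\nu$ is *basic* if it is supported on the $t$-sets for one large $t$, has total mass $|\nu|\le1$, and satisfies $\nu(C)\le1/\big(\varepsilon_t\binom nt\big)$ for all $C$. Let $\mathcal P$ be the convex hull of the basic measures. It is closed under decreasing a measure pointwise. Every $\nu\in\mathcal P$ and every family $\mathcal G$ satisfy
$$\nu(\mathcal G)\le\max_{t\text{ large}}\ d_t(\mathcal G)/\varepsilon_t.\tag{4}$$

Given $\varphi,\psi\in[0,M]^N$, write $C^+=\{i\in C:v_i(C)>\varphi_i\}$ and $C^-=C\setminus C^+$. Call $C$ *free* if it is safe and $v_i(C)>\psi_i$ for all $i\in C$. In the next lemma, $\varphi_i$ is a weighted median of agent $i$'s value under a lottery $\mu$, while $\psi_i$ prevents the lottery from using her too often.

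**Lemma 6.2.** *There are $\varphi,\psi$ and $\mu\in\mathcal P$ such that:*

1. *$\mu$ is supported on free coalitions, and $\mu(\{C:i\in C\})\le c$ for all $i$, with equality if $\psi_i>0$;*
2. *uniformly over $A\subseteq N$, $\displaystyle\int\frac{|C^+\cap A|}{|C|}\,d\mu=\frac12\int\frac{|C\cap A|}{|C|}\,d\mu+o(1)$;*
3. *for every large $t$, the free $t$-sets with $|C^+|>t/2$ have density less than $2\varepsilon_t$;*
4. *if $|\mu|<2/3$, then for every large $t$ the free $t$-sets have density less than $2\varepsilon_t$.*

The proof, a fixed-point argument, is in Appendix B. Fix these objects. We now reduce stability against free coalitions to meeting every set in a short list.

**Lemma 6.3.** *There is a family $\mathcal A$ of at most $\exp(O(n^{1/3}\log n))$ subsets of $N$, each of size at least $(1/2-\kappa)n$, with the following property. Suppose that $W\subseteq N$ meets every member of $\mathcal A$, and that $v_i(\pi)>\varphi_i$ for all $i\in W$. Then, for every large $t$, the free $t$-sets that block $\pi$ have density less than $3\varepsilon_t$.*

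*Proof.* For large $t$ and $W,A\subseteq N$, let $\mathcal G(t,W,A)$ consist of the $t$-sets $C$ with $C^-\cap W=\emptyset$ and $|C^-\setminus A|\ge\kappa t/2$. For each $t$, fix a list of $n^2$ $t$-sets that meets every such family of density at least $\delta/2$. A random list works, since it fails with probability at most $4^ne^{-\delta n^2/2}$.

Consider the unions of at most $2n^{1/3}/\kappa$ sets $C^-$ with $C$ in these lists. Let $\mathcal A$ consist of those of size at least $(1/2-\kappa)n$. The bound on $|\mathcal A|$ follows.

Suppose the free blocking $t$-sets have density at least $3\varepsilon_t$. Each of them has $C^-\cap W=\emptyset$. By Lemma 6.2(3), those with $|C^-|\ge t/2$ have density at least $\varepsilon_t\ge\delta$. If $|A|<(1/2-\kappa)n$, all but a negligible fraction of the $t$-sets have $|C\cap A|\le(1-\kappa)t/2$. So $\mathcal G(t,W,A)$ has density at least $\delta/2$, and it contains a listed set.

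Starting from $A=\emptyset$, we can thus repeatedly add a set $C^-$, with $C$ listed, that avoids $W$ and brings at least $\kappa t/2$ new agents. This produces a member of $\mathcal A$ disjoint from $W$, a contradiction. ∎

### 6.2 Choosing disjoint coalitions

To make the chosen coalitions disjoint, we look for them in disjoint random sets. For a random set $R$ of fixed size and a measure $\nu$, define
$$\nu^R(S)=\frac{\nu(S)\,\mathbf 1[S\subseteq R]}{\Pr[S\subseteq R]},$$
so that $\mathbb E\,\nu^R=\nu$. The following variance bounds are proved in Appendix B. The second one uses the quadratic term of $\varepsilon_t$.

**Lemma 6.4.** *Let $R$ be a random $m$-set.*

1. *Let $t\le m\le n/2$, and let $\mathcal G$ be a family of $t$-sets of density $d$. The fraction of the $t$-subsets of $R$ that lie in $\mathcal G$ has mean $d$ and variance at most $dt/m$.*
2. *Let $m=\lfloor n/4\rfloor$. If $\nu\in\mathcal P$ and $\nu(\{C:i\in C\})\le c$ for all $i$, then $\operatorname{Var}|\nu^R|\le50c$.*

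We must also serve the agents who are left over. Call a set *serviceable* if it has a partition into coalitions of size at most $k$ that leaves at most $3\delta^8n$ of its members unserved. A subset $S\subseteq R$ is *removable* from $R$ if $R\setminus S$ is serviceable.

**Lemma 6.5.** *A random set of any given size is serviceable except with negligible probability.*

*Proof.* Take the set to be an initial segment of a random order of $N$. Cut the whole order into $\lfloor n/r\rfloor\ge\delta^{-64}$ consecutive $r$-sets and apply $\sigma$ to each. By (L2) and (2), at most $2\delta^8n$ of their members are unserved, except with negligible probability. The initial segment consists of some of these $r$-sets and fewer than $r\le\delta^8n$ other agents. ∎

If $S$ is a random $t$-subset of a random $m$-set $R$, then $R\setminus S$ is a random $(m-t)$-set. So the expected fraction of non-removable $t$-subsets of $R$ is negligible. Since a basic measure is at most $1/\delta$ times uniform, the expected $\mu^R$-mass of the non-removable sets is negligible as well.

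**Lemma 6.6.** *Suppose $|\mu|\ge2/3$, and let $R_1,R_2$ be random disjoint $\lfloor n/4\rfloor$-sets. With probability at least $0.8$, there are free removable coalitions $S_1\subseteq R_1$ and $S_2\subseteq R_2$ such that $S_1^+\cup S_2^+$ meets every member of $\mathcal A$.*

*Proof.* Call $S$ *representative* if
$$\Big|\frac{|S\cap X|}{|S|}-\frac{|X|}n\Big|\le\kappa$$
for every $X$ of the form $A\cup A'$ or $A\setminus A'$, with $A,A'\in\mathcal A\cup\{\emptyset\}$. For large $t$, the non-representative $t$-sets have density at most $4(|\mathcal A|+1)^2e^{-2\kappa^2t}$, which is negligible. By (4), their $\mu$-mass is negligible too.

For each $S$, let $A(S)$ be a member of $\mathcal A$ disjoint from $S^+$, or $\emptyset$ if there is none. Put $e(S)=1-2|S^+|/|S|$. By Lemma 6.2(2), $\int e\,d\mu=o(1)$.

Let $S$ be representative, and let $A,A'\in\mathcal A$ both avoid $S^+$. Then $|A\cup A'|/n\le1-|S^+|/|S|+\kappa$. Since $|A\triangle A'|=2|A\cup A'|-|A|-|A'|$, we get
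$$|A\triangle A'|/n\le e(S)+4\kappa.\tag{5}$$

Let $R$ be $R_1$ or $R_2$, and let $f$ be a fixed function with values in $[-1,1]$. Applying Lemma 6.4(2) to the positive and negative parts of $f\mu$ gives
$$\mathbb E\Big|\int f\,d\mu^R-\int f\,d\mu\Big|\le2\sqrt{50c}.$$
Call $S\subseteq R$ *typical* if it is free, representative and removable. Since $c$ is small, Markov's inequality shows that, with probability at least $0.9$, the non-typical sets have $\mu^R$-mass $o(1)$ and
$$\big||\mu^R|-|\mu|\big|\le\kappa,\qquad\Big|\int e\,d\mu^R\Big|\le\kappa,\qquad\frac1n\sum_i\big|\mu^R(i\in A(S))-\mu(i\in A(S))\big|\le\kappa.\tag{6}$$
Assume this holds for both $R_1$ and $R_2$. The typical sets then have mass at least $0.6$ in each. In particular, some typical $S_1\subseteq R_1$ has $e(S_1)\le2\kappa$.

Suppose that no typical $S\subseteq R_2$ can be taken as $S_2$. Then, for each such $S$, some member of $\mathcal A$ avoids both $S_1^+$ and $S^+$. In particular $A:=A(S_1)$ belongs to $\mathcal A$. Put $\Delta(S)=|A(S)\triangle A|/n$. Applying (5) to $S_1$ and to $S$ gives $\Delta(S)\le e(S)+10\kappa$ for every typical $S\subseteq R_2$. Hence
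$$\int\Delta\,d\mu^{R_2}\le\kappa+10\kappa(1+\kappa)+o(1)\le12\kappa.$$
Now
$$n\Delta(S)=|A|-\sum_{i\in A}\mathbf 1[i\in A(S)]+\sum_{i\notin A}\mathbf 1[i\in A(S)].$$
So, whatever $A$ is, the first and third inequalities of (6) give $\int\Delta\,d\mu\le14\kappa$.

For every $S$ we have $S^+\cap A\subseteq S\cap(A\setminus A(S))$. For representative $S$ this gives $|S^+\cap A|/|S|\le\Delta(S)+\kappa$, and therefore
$$\int\frac{|S^+\cap A|}{|S|}\,d\mu\le15\kappa+o(1).$$
By Lemma 6.2(2), the same integral is at least $\frac12\cdot\frac23\cdot(\frac12-2\kappa)-o(1)$. For $\kappa=1/200$ this is a contradiction. ∎

Call the agents of $J=\{a:\psi_a>0\}$ *pivots*. If every pivot is placed in a free coalition, then every safe blocking coalition is free.

**Lemma 6.7.** *We have $|J|<2/c$. Let $R_a$, for $a\in J$, be random $\lfloor cn/8\rfloor$-sets, not necessarily independent. With probability at least $0.9$, each $R_a$ has a removable subset $T_a$ that contains no pivot and for which $T_a\cup\{a\}$ is free.*

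*Proof.* By (4), the coalitions containing two given agents have $\mu$-mass at most $c^4$. Each pivot lies in coalitions of total mass $c$. If there were $2/c$ pivots, Bonferroni's inequality would give $|\mu|\ge2-2c^2>1$.

Fix $a\in J$. The free coalitions whose only pivot is $a$ have mass at least $c-2c^3\ge c/2$. By (4), they have density at least $c\varepsilon_t/2$ at some large size $t$. Deleting $a$ from them gives a family of $(t-1)$-sets of density
$$d\ge\frac{c\,\varepsilon_t}2\cdot\frac{n-t+1}t\ge\frac t{4c^3n}.$$
By Lemma 6.4(1) and Chebyshev's inequality, this family contains at least a $d/2$ fraction of the $(t-1)$-subsets of $R_a$, except with probability $4t/(d|R_a|)\le160c^2$. The non-removable subsets form less than a $d/2$ fraction, except with negligible probability. Summing over $J$, the failure probability is at most $320c+o(1)$. ∎

### 6.3 A reserve for the medium sizes

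For medium $t$, let $\tau_{i,t}$ be the threshold (3) when $\mathcal D$ is uniform on the $t$-sets and $\mathcal F$ consists of all of them. Say that a medium size $s$ *covers* $t$ if $\tau_{i,s}\ge\tau_{i,t}$ for at least half of the agents.

Every size covers itself, and of any two sizes one covers the other. So in any set of sizes, some member covers at least half. Choosing greedily, we obtain a set $\Sigma$ of at most $1+\log_2n$ medium sizes that together cover all medium sizes.

The *reserve* consists of random pairwise disjoint sets, $\lfloor\delta^3n/s\rfloor$ of size $s$ for each $s\in\Sigma$. Its union $Q$ is a random set of fixed size $|Q|\le\delta^2n$.

**Lemma 6.8.** *With probability $1-o(1)$, the set $Q$ contains no pivot, and:*

1. *for every medium $t$, at least $\delta^5n/4$ agents $i$ lie in a reserve set that they value at least $\tau_{i,t}$;*
2. *for every small $t$, the $t$-sets whose first vetoer is in $Q$ have density at most $\delta$;*
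3. *for every large $t$, the unsafe $t$-sets with more than half of their vetoers in $Q$ have density at most $\delta$.*

*Proof.* A pivot lies in $Q$ with probability at most $|J|\delta^2=o(1)$. It suffices to show that each of the other claims fails with negligible probability for a fixed $t$.

(1) Let $s\in\Sigma$ cover $t$. For an $s$-set $S$, let $g(S)$ be the fraction of its members with $v_i(S)\ge\tau_{i,t}$. By (3), $\mathbb Eg\ge\delta/2$. There are at least $\delta^3n^{1/3}/2$ reserve sets of size $s$, and they contain at least $\delta^3n/2$ agents. By inequality (2), the average of $g$ over them is at least $\delta/4$, except with negligible probability. This gives $\delta^4n/8\ge\delta^5n/4$ agents.

(2) Let $d_i\le k/n$ be the density of the $t$-sets whose first vetoer is $i$. The sum $\sum_{i\in Q}d_i$ has mean at most $\delta^2$. By Hoeffding's bound, it exceeds $\delta$ with probability at most $\exp(-\delta^2n/(2k^2))$.

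(3) A fixed unsafe $t$-set has more than $\delta^7n^{2/3}$ vetoers. The probability that half of them lie in $Q$ is negligible. Now apply Markov's inequality. ∎

### 6.4 Assembling the partition

*Proof of Theorem 6.1.* Cut a random order of $N$ into the reserve and the following *regions*: $R_1$ and $R_2$ of size $\lfloor n/4\rfloor$, a separate region $R_a$ of size $\lfloor cn/8\rfloor$ for each pivot $a$, and the remaining agents. There is enough room, since $|J|<2/c$.

With positive probability, every region is serviceable, the conclusions of Lemmas 6.7 and 6.8 hold, and so does that of Lemma 6.6 if $|\mu|\ge2/3$. Fix such an order, and form:

- the reserve sets;
- the coalitions $S_1$ and $S_2$, if $|\mu|\ge2/3$;
- the coalition $T_a\cup\{a\}$, for every pivot $a$ not yet placed.

These coalitions are pairwise disjoint, and every pivot lies in a free one.

What remains of each region is a serviceable set from which some pivots may have been deleted. Partition it accordingly, dissolving into singletons any coalition that has lost a pivot. This defines $\pi$. Free coalitions are safe, so the set $U$ of unserved agents outside $Q$ satisfies
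$$|U|\le(2+|J|)\,\delta^7\alpha n+(3+|J|)\,3\delta^8n+|J|k\le\delta^7n/4 .$$

*Small $t$.* A blocking $t$-set has no vetoer, or has its first vetoer in $Q$, or meets $U$. By (L1) and Lemma 6.8(2),
$$\beta_t(\pi)\le5\delta+\delta+k|U|/n\le7\delta.$$

*Medium $t$.* Lemmas 6.8(1) and 5.3 give $\beta_t(\pi)\le3\delta$.

*Large $t$.* All vetoers of a blocking coalition lie in $Q\cup U$. So an unsafe blocking $t$-set is either counted in Lemma 6.8(3), or has more than $\delta^7t/2$ members in $U$. The latter sets have density at most $\exp(-\delta^{14}t/8)\le\delta$.

A safe $t$-set $C$ that is not free contains a pivot $a$ with $v_a(C)\le\psi_a<v_a(\pi)$, so it does not block.

The free blocking $t$-sets have density less than $3\varepsilon_t$. This follows from Lemma 6.2(4) if $|\mu|<2/3$, and otherwise from Lemma 6.3 with $W=S_1^+\cup S_2^+$. Altogether,
$$\beta_t(\pi)\le3c^{-4}(t/n)^2+5\delta .$$

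Since $\delta=O(n^{-1/128})$, Section 3.2 completes the proof. ∎

## 7 Conclusions and Future Work

Fractional core stability needs no structure in the preferences. For any one symmetric distribution, the blocking probability can be made polynomially small. A single partition can also handle all sizes $s=o(n)$ together, and the worst-case loss at larger sizes is of order $(s/n)^2$. Both results hold with exact individual rationality.

**Limitations.** The bounds are asymptotic, and neither the constants nor the exponent $1/128$ have been optimized. For the particular classes and distributions treated in [12], the rates obtained there are faster. Theorem 6.1 is an existence result, and the algorithm of Theorem 5.1 is polynomial only for fixed $\varepsilon$.

**Future directions.** Can the term $n^{-1/128}$ be replaced by $n^{-1+o(1)}$? For Theorem 5.1, this would match Proposition 4.2. It would also be interesting to compute the partition of Theorem 6.1 efficiently for a fixed additive error.

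## A Symmetric distributions – missing proofs

*Proof of Lemma 5.2.* For levels $\theta$, let $a(\theta)$ be the sum, over $s\le k$, of the densities of the $s$-sets without a vetoer. For an $r$-set $B$, let $b_\theta(B)$ be the least fraction of unserved members in a partition of $B$ into coalitions of size at most $k$. Put
$$\Phi(\theta)=a(\theta)+\delta^{-15}\,\mathbb E_B\,b_\theta(B).$$
Steps 1–3 construct levels with $\Phi\le2\delta$.

**Step 1: a spread fractional partition.** Apply Scarf's lemma with one variable for each coalition of size at most $k$, and with the rows
$$\sum_{C\ni i}x_C\le1\quad(i\in N),\qquad x_C\le u_{|C|},\quad\text{where } u_s=\frac1{\delta\binom{n-1}{s-1}}.$$
The row of agent $i$ ranks the coalitions by $v_i$. Since $u_1>1$, each singleton is dominated at its agent's row. Hence $\sum_{C\ni i}x_C=1$ for every $i$.

Let $\theta_i=\min\{v_i(C):i\in C,\ x_C>0\}$. Every coalition in the support of $x$ serves all its members. A coalition of size at most $k$ without a vetoer cannot be dominated at an agent's row, so it has $x_C=u_{|C|}$. Since
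$$\sum_C|C|\,x_C=n\qquad\text{and}\qquad s\binom ns u_s=\frac n\delta,\tag{7}$$
we get $a(\theta)\le\delta$.

**Step 2: coupling coalitions with independent agents.** Let $X=\sum_Cx_C$, so that $n/k\le X\le n$. Generate a word in $(N\cup\{*\})^k$ as follows. Draw $C$ with probability $x_C/X$, put its members in distinct random positions, and fill the other positions with $*$. Every letter has the same law $q$, with $q(i)=1/(kX)$ for all $i\in N$.

Fix a position $j$. Let $H$ be the prefix of length $j-1$, and let $p_H$ be the conditional law of the $j$-th letter. Let $P(h,i)$ be the probability that the word starts with $h$ followed by $i$. Then
$$\sum_{i\in N}\mathbb E\,p_H(i)^2=\sum_h\sum_{i\in N}\frac{P(h,i)^2}{\Pr[H=h]}\le\sum_h\max_{i\in N}P(h,i).$$
Let $\widehat P\ge P$ be obtained by replacing each $x_C$ by $u_{|C|}$, keeping $X$ unchanged. By symmetry, $\widehat P(h,i)$ is the same for all agents $i$ not occurring in $h$, of whom there are at least $n/2$. It is zero for the other agents. By (7),
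$$\sum_{i\in N}\mathbb E\,p_H(i)^2\le\frac2n\sum_{h}\sum_{i\in N}\widehat P(h,i)=\frac2n\sum_{s\le k}\frac sk\binom ns\frac{u_s}X=\frac2{\delta X}.\tag{8}$$

Write $L=\lceil rX/n\rceil\le r$ independent words as the rows of an array. Reveal the array column by column, using a fresh random order of the rows in each column. Suppose $m$ entries of the current column are still hidden. Given the past, the next letter has law $\bar p$, the average of $p_H$ over the $m$ corresponding rows.

Using fresh randomness, couple this letter optimally with a *shadow letter* whose law given the past is $q$. The shadow letters are then independent with law $q$. They give no extra information about the hidden entries.

The set of the $m$ remaining rows is independent of the array. So $\bar p$ is distributed as an average of $m$ independent copies of $p_H$, whose mean is $q$. By Cauchy–Schwarz and (8), the letter differs from its shadow with probability at most
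$$\mathbb E\sum_{i\in N}|\bar p(i)-q(i)|\le\Big(\frac nm\cdot\frac2{\delta X}\Big)^{1/2}\le\sqrt{\frac{2k}{\delta m}}.$$
Summing over $m\le L$ and over the $k$ columns, the number $D$ of disagreements satisfies $\mathbb ED\le3k^{3/2}\sqrt{r/\delta}$.

**Step 3: partitioning a random set.** The number $T$ of shadow letters different from $*$ is binomial with mean $Ln/X\in[r,r+k]$. Hence $\mathbb E|T-r|\le k+\sqrt{2r}$. Keep the first $r$ of these letters, adding fresh random agents if $T<r$. This gives a list of $r$ independent random agents.

Call a row *intact* if it agrees with its shadow everywhere and all its agents were kept. At most $k(D+|T-r|)$ entries of the list lie outside intact rows. The expectation of this bound is at most $6k^{5/2}\sqrt{r/\delta}$.

Since $n\ge r^2$, the entries of the list are distinct with probability at least $1/2$. Conditionally on this, they form a random $r$-set $B$, and the intact rows are disjoint subsets of $B$ from the support of $x$. Completing them with singletons gives
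$$\mathbb E_B\,b_\theta(B)\le\frac{12k^{5/2}}{\sqrt{\delta r}}=12\,\delta^{33/2}\le\delta^{16}.$$
Thus $\Phi(\theta)\le2\delta$.

**Step 4: computation.** For each $i$ and each $s\le k$, sort the $s$-sets containing $i$ by $v_i$, and mark every $\big\lceil\delta k^{-2}\binom{n-1}{s-1}\big\rceil$-th one. The *candidates* for $i$ are $0$ and her values for the marked sets. There are at most $k^3/\delta+1$ of them.

Round each $\theta_i$ down to the nearest candidate. This does not increase $b_\theta$. Each agent stops vetoing at most $\delta k^{-2}\binom{n-1}{s-1}$ sets of size $s$, so $a(\theta)$ grows by at most $\sum_{s\le k}s\delta/k^2\le\delta$. Hence some choice of candidates has $\Phi\le3\delta$.

We use the approximation scheme for dense constraint satisfaction [20, 26]. It states that, for fixed arity $r$ and fixed alphabet size, an average of bounded payoff functions over all $r$-sets of variables can be optimized within any fixed additive error in randomized polynomial time. For fixed $\delta$, the function $\Phi$ has this form, because a density of $s$-sets is the average of the corresponding densities inside the $r$-sets. It can also be evaluated exactly in polynomial time. So we can find levels with $\Phi\le4\delta$ in expected polynomial time.

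**Step 5: a guarantee for every agent.** Take any levels with $\Phi\le4\delta$, and let $\sigma(B)$ attain $b_\theta(B)$. Let $\eta_i$ be the probability that $\sigma(B)$ leaves $i$ unserved, given $i\in B$. The average of the $\eta_i$ is at most $4\delta^{16}$, so at most $4\delta^8n$ agents have $\eta_i>\delta^8$.

Lower the levels of these agents to $0$, which gives (L2). For $s\le k$, the $s$-sets containing one of them have density at most $4\delta^8k\le\delta$. This gives (L1). ∎

## B All sizes at once – missing proofs

*Proof of Lemma 6.2.* Let $h(x)=\min\{1,\max\{0,x\}\}$. For $(\nu,\varphi,\psi)\in\mathcal P\times[0,M]^N\times[0,M]^N$, define
$$y(C)=\mathbf 1[C\text{ is safe}]\prod_{i\in C}h(v_i(C)-\psi_i),\qquad z(C)=\frac1{|C|}\sum_{i\in C}h(v_i(C)-\varphi_i),$$
$$\mu=y\nu,\qquad p_i=\mu(\{C:i\in C\}),\qquad g_i=\sum_{C\ni i}\frac{\mu(C)}{|C|}\Big(h(v_i(C)-\varphi_i)-\frac12\Big).$$
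Consider the correspondence that makes the following replacements:

- $\nu$ by any maximizer of $\int y(1+z)\,d\nu'$ over $\nu'\in\mathcal P$;
- $\varphi_i$ by the point of $[0,M]$ nearest to $\varphi_i+g_i$;
- $\psi_i$ by the point of $[0,M]$ nearest to $\psi_i+p_i-c$.

It has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point, which we now examine.

If $y(C)>0$, then $C$ is free. If $\psi_i=M$ then $p_i=0$, which is impossible at a fixed point. So $p_i\le c$, with equality when $\psi_i>0$. This proves (1).

If $\varphi_i=0$ then $g_i\ge0$, and if $\varphi_i=M$ then $g_i\le0$. So at a fixed point $g_i=0$ for every $i$. Summing over $i$ gives $\int z\,d\mu=|\mu|/2$. Therefore
$$\max_{\nu'\in\mathcal P}\int y(1+z)\,d\nu'=\frac32|\mu|\le\frac32.\tag{9}$$

Call $C$ *exceptional* if, for some $i\in C$, one of $h(v_i(C)-\varphi_i)$ and $h(v_i(C)-\psi_i)$ lies strictly between $0$ and $1$. Each $v_i$ takes distinct integer values, so there are at most $2n$ exceptional coalitions. They have negligible density at every large size, and negligible $\mu$-mass by (4). For every other coalition, $y(C)$ is the indicator of being free and $z(C)=|C^+|/|C|$. Summing $g_i=0$ over $i\in A$ now gives (2).

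Finally, take any family of free $t$-sets of density at least $2\varepsilon_t$. The uniform probability measure on its non-exceptional members is basic, and has objective value at least $1$. By (9) this forces $|\mu|\ge2/3$, which proves (4). If all its members had $|C^+|>t/2$, the value would exceed $3/2$, contradicting (9). This proves (3). ∎

*Proof of Lemma 6.4.* Write $x_i$ for the indicator that a set contains $i$. We use the following facts from [11]. For $t\le n/2$, the functions on $t$-sets split orthogonally, under the uniform measure, into components of degrees $j=0,\dots,t$. Degree $j$ is spanned by the products $\prod_{l=1}^j(x_{a_l}-x_{b_l})$ on $2j$ distinct indices. The squared norm of a fixed linear combination of these products depends on $t$ only through the factor $(t)_j(n-t)_j$, where $(\cdot)_j$ is the falling factorial.

For a function $f$ on $t$-sets, let $Tf(R)$ be its average over the $t$-subsets of $R$. The operator $T$ multiplies each product above by $(t)_j/(m)_j$. So it preserves degrees, and multiplies the squared norm of the degree-$j$ component by
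$$\frac{(t)_j\,(n-m)_j}{(m)_j\,(n-t)_j}\le\Big(\frac tm\Big)^j.\tag{10}$$
Taking $f=\mathbf 1_{\mathcal G}$ proves the first claim.

For the second claim, let $Z(R)=|\nu^R|$. We bound its components separately.

*Degrees at least two.* If $\nu$ is basic on the $t$-sets, then $Z=Tf$ with $f=\binom nt\nu$, and $\mathbb Ef^2\le1/\varepsilon_t$. By (10), the part of $Z$ of degree at least two has norm at most
$$\frac{t/m}{\sqrt{\varepsilon_t}}\le5c^2.$$
By convexity, the same bound holds for every $\nu\in\mathcal P$.

*Degree one.* We adapt the exponential-moment proof of the level-1 inequality (see [23]). Let $b_i=\operatorname{Cov}(Z,x_i)$, so that $\sum_ib_i=0$. Whenever $\sum_ia_i=0$, we have
$$\mathbb E\Big(\sum_ia_ix_i\Big)^2=\frac{m(n-m)}{n(n-1)}\|a\|_2^2\ge\frac{\|a\|_2^2}6.$$
So the degree-one part of $Z$ has squared norm at most $6\|b\|_2^2$.

Computing $\Pr[i\in R\mid S\subseteq R]$ gives
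$$b_i=\int\Big(\mathbf 1[i\in S]-\frac{|S|}n\Big)d\nu',\qquad\text{where }\ \nu'(S)=\frac{n-m}{n-|S|}\,\nu(S)\le\nu(S).$$
Thus $\nu'\in\mathcal P$ and $|b_i|\le\max\{c,\alpha\}=c$. Writing $b(S)=\sum_{i\in S}b_i$, we also get $\|b\|_2^2=\int b(S)\,d\nu'$.

Let $\omega$ be a basic measure on the $t$-sets. Put $p=t/n$ and $\lambda=\ln(1/p)/(2c)$. Since $|\lambda b_i|\le\frac12\ln(1/p)$, we have $e^{\lambda b_i}\le1+\lambda b_i+\lambda^2b_i^2/\sqrt p$. By (1), a random $t$-set $S$ satisfies
$$\mathbb Ee^{\lambda b(S)}\le\exp\big(\sqrt p\,\lambda^2\|b\|_2^2\big).$$
Let $w=\ln(1/\varepsilon_t)+\sqrt p\,\lambda^2\|b\|_2^2\ge0$. Using $\lambda b(S)\le w+e^{\lambda b(S)-w}$ and $\varepsilon_t\ge ep^2$, we obtain
$$\lambda\int b(S)\,d\omega\le w+1\le2\ln(1/p)+\sqrt p\,\lambda^2\|b\|_2^2 .$$
Since $p\le\alpha$ and $\alpha$ is small in terms of $c$, we have $\sqrt p\,\lambda\le1/2$. Hence $\int b(S)\,d\omega\le4c+\|b\|_2^2/2$.

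By convexity, this also holds with $\nu'$ in place of $\omega$, which gives $\|b\|_2^2\le8c$. Therefore $\operatorname{Var}Z\le48c+25c^4\le50c$. ∎
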